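# A Short Regret Proof for the Linear Modular Dispersion Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive recommender that values both relevance and diversity can be modelled by the Linear Modular Dispersion Bandit (LMDB) of Ding et al. (2021). Their main theorem bounds the scaled regret of a greedy upper confidence bound algorithm, LMDH. Its proof rests on an earlier analysis of greedy max-sum diversification and on two lemmas whose proofs are left to the literature. We give a short, self-contained proof. Adapting an idea of Grinberg and Petrov for ultrametrics, we order the optimal items by proximity to the recommended ones. The analysis of greedy selection then reduces to one use of the triangle inequality, and it applies directly to the list that LMDH plays. We recover the regret bound with its original constants and improve the scaling factor from $1/4$ to $1/2$ for metrics. The cosine distance, which is not a metric, is covered with the factor $1/4$. We also correct a misprint in the original statement and make its implicit hypotheses explicit.

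## 1 Introduction

A recommended list is useful when its items suit the user and do not repeat one another. Users weigh these two qualities differently, so an interactive system has to learn the weights from clicks. Ding et al. (2021) formalize this task as LMDB, where the utility of a list is a sum of item scores and pairwise distances with unknown coefficients. Their algorithm LMDH fills a list of $K$ items greedily, using optimistic estimates of the marginal gains. With $d+m$ features, their main theorem bounds its $n$-step regret, scaled by $\gamma=1/4$, by $\tilde O(K(d+m)\sqrt n/\gamma)$.

What separates this problem from an ordinary linear bandit is the comparison between a greedy list and an optimal one. The existing proof imports this comparison from Borodin, Lee, and Ye (2012), whose theorem concerns a different greedy rule, and loses a factor of two in the transfer. It then applies the resulting guarantee to a sum of upper confidence bounds, in step (c) of its regret decomposition. That step needs a further argument, because the exploration bonus is in general neither a modular function nor a dispersion function.

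In this paper, we compare an *arbitrary* list with the optimal set, one position at a time. Our contributions are the following: (1) we replace the imported theorem, the transfer and step (c) by one inequality with a proof of a few lines; (2) we deduce the regret theorem, proving both statistical lemmas in full from Hoeffding's lemma and elementary facts; (3) with no extra work, we obtain the factor $1/2$ for metrics, the factor $1/4$ for the cosine distance, and a smaller bound.

## 2 Related Work

### 2.1 Diversified Recommendation

For dispersion alone, Ravi, Rosenkrantz, and Tayi (1994) show that greedy selection achieves the ratio $1/4$. Birnbaum and Goldman (2009) obtain the tight ratio $1/2$ through factor-revealing linear programs.

The simplest earlier proof of that ratio known to us is by Borodin, Lee, and Ye (2012). They also allow a submodular relevance term, which their greedy rule halves. At each step, they split the optimal and greedy items into three classes and apply an averaging lemma three times. They then add the results and one identity, using four multipliers that depend on the class sizes. The case of a single remaining optimal item is treated separately. This calculation is reused by Abbasi Zadeh and Ghadiri (2015) for relaxed triangle inequalities, and by Zadicario and Milo (2026) for noisy selection. Our proof has no averaging, multipliers or case distinction.

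The ordering that we use comes from Grinberg and Petrov (2021), who prove with it that greedy selection is exactly optimal for ultrametric distances. Our observation is that the same ordering loses only a factor of two in any metric, and that it does not need the list to be greedy.

### 2.2 Interactive Recommendation

Charging the error of each greedy step to a confidence width follows Yue and Guestrin (2011), who treat submodular utilities. The techniques behind our two statistical lemmas are also known. Lemma 1 is the determinant argument of Dani, Hayes, and Kakade (2008), which Qin, Chen, and Zhu (2014) and Wen, Kveton, and Ashkan (2015) apply to batches of items. Lemma 2 uses the method of mixtures, as in Abbasi-Yadkori, Pál, and Szepesvári (2011). We mix over the squared loss, as do Flynn et al. (2023), and obtain their confidence radius. This form needs no separate bound on the bias of the estimate. Since the regret is an expectation, no stopping times are needed either.

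## 3 Problem Formulation

Let $E$ be a finite set of at least $K$ items. A user is described by $\eta=(\theta,\beta)\in\mathbb R^d\times\mathbb R^m$, and the utility of $A\subseteq E$ is
$$F(A|\eta)=\sum_{i=1}^d\theta_iR_i(A)+\sum_{i=1}^m\beta_iV_i(A).$$

**Modular Function.** The relevance terms are $R_i(A)=\sum_{a\in A}R_i(a)$. We write $z_a=(R_1(a),\dots,R_d(a))$ and $r(a)=\theta^Tz_a$.

**Dispersion Function.** The diversity terms are $V_i(A)=\sum_{\{a,b\}\subseteq A}h_i(a,b)$. Each $h_i$ is symmetric and non-negative, with $h_i(a,a)=0$. For some $c\ge1$, it satisfies
$$h_i(a,b)\le c\,[h_i(a,x)+h_i(x,b)]\qquad\text{for all }a,b,x\in E.\tag{1}$$
Metrics have $c=1$. The cosine distance equals $\frac12\|u-v\|_2^2$ on unit vectors, so it satisfies (1) with $c=2$. If $\beta\ge0$, then $h=\sum_i\beta_ih_i$ inherits all these properties.

**Local Linearity.** For $a\notin A$, define the feature vector and the marginal gain
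$$\Delta(a|A)=\Big(z_a,\ \sum_{b\in A}h_1(a,b),\dots,\sum_{b\in A}h_m(a,b)\Big),$$
$$g(a|A)=\eta^T\Delta(a|A)=r(a)+\sum_{b\in A}h(a,b).$$
A list always consists of distinct items. For a list $A=(a_1,a_2,\dots)$, let $A^k=\{a_1,\dots,a_k\}$. Then $F(A|\eta)=\sum_kg(a_k|A^{k-1})$.

**Optimization.** The greedy algorithm picks each $a_k$ to maximize $g(\cdot|A^{k-1})$. The next theorem says that the best gains available along any list control the optimum.

**Theorem 1.** *Suppose that $r(a)\ge0$ for all $a\in E$, that $\beta\ge0$, and that $0<\gamma\le\frac1{2c}$. For every list $A=(a_1,\dots,a_K)$ in $E$ and every $O\subseteq E$ with $|O|\le K$,*
$$\gamma F(O|\eta)\le\sum_{k=1}^K\ \max_{a\in E\setminus A^{k-1}}g(a|A^{k-1}).\tag{2}$$
*In particular, the greedy algorithm has approximation ratio $\gamma$.*

For metrics the ratio is $1/2$, whereas Theorem 1 of Ding et al. (2021) gives $1/4$ for the same algorithm under the same hypotheses. Appendix A contains the proof.

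## 4 Linear Modular Dispersion Bandit

The user has unknown preferences $\eta^*=(\theta^*,\beta^*)$. In round $t$, the agent receives a candidate set $E_t\subseteq E$ with $|E_t|\ge K$, which may be random and may depend on the past. It recommends a list $A_t=(a_1^t,\dots,a_K^t)$ from $E_t$, with features
$$\zeta_{t,k}=\Delta(a_k^t|A_t^{k-1}).$$
It then observes rewards $w_{t,1},\dots,w_{t,K}$. Given everything so far, these are independent Bernoulli variables with means $\eta^{*T}\zeta_{t,k}$.

For this model to be defined, the gains along every list of at most $K$ items must lie in $[0,1]$. Hence $\theta^{*T}z_a\ge0$ for every item, and every such list has utility in $[0,K]$.

Throughout, $\beta^*\ge0$ and $\|\zeta_{t,k}\|_2\le1$. Ding et al. use the first condition through their Theorem 1, and the second tacitly in their two lemmas. Appendix C shows that their bound fails if either is dropped.

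## 5 Learning Algorithm

Let $D=d+m$ and $\|x\|_M^2=x^TMx$. LMDH has parameters $\lambda,\alpha>0$. In round $t$, it computes the minimizer $\hat\eta_t$ of the ridge loss $\ell_t$ and the matrix $\Phi_t$, where
$$\ell_t(\eta)=\lambda\|\eta\|_2^2+\sum_{s<t}\sum_{k=1}^K(w_{s,k}-\eta^T\zeta_{s,k})^2,\qquad \Phi_t=\lambda I_D+\sum_{s<t}\sum_{k=1}^K\zeta_{s,k}\zeta_{s,k}^T.$$
It assigns to a feature vector $\zeta$ the index
$$\mu_t(\zeta)=\hat\eta_t^T\zeta+\alpha\|\zeta\|_{\Phi_t^{-1}}.$$
For $k=1,\dots,K$ in turn, it takes $a_k^t$ to be an item $a\in E_t\setminus A_t^{k-1}$ that maximizes $\mu_t(\Delta(a|A_t^{k-1}))$. Ding et al. implement these formulas by block inversion, and analyze them in the form given here.

## 6 Regret Analysis

Let $A_t^*$ be an optimal list from $E_t$. The $\gamma$-scaled regret is
$$R^\gamma(n)=\sum_{t=1}^n\mathbb E\big[F(A_t^*|\eta^*)-F(A_t|\eta^*)/\gamma\big].$$
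We abbreviate
$$\Lambda=D\log\Big(1+\frac{nK}{D\lambda}\Big),\qquad \rho=\sqrt{\Lambda+2\log(1/\delta)},\qquad S=\|\eta^*\|_2.$$

**Theorem 2.** *Let $\lambda>0$, $\delta\in(0,1)$ and $0<\gamma\le\frac1{2c}$. If*
$$\alpha^2\ge\rho^2/4+\lambda S^2,\tag{3}$$
*then LMDH satisfies*
$$R^\gamma(n)\le\frac{2\alpha K}{\gamma}\sqrt{\frac{n\Lambda}{\lambda\log(1+K/\lambda)}}+nK\delta.\tag{4}$$

The bound of Ding et al. (2021, Theorem 2) is (4) with $\gamma=1/4$ and with $\log(1+1/\lambda)$ in place of the larger $\log(1+K/\lambda)$. It therefore follows from (4), both for metrics and for the cosine distance. For $S\le1$, $\lambda=K$, $\delta=1/(nK)$ and $\alpha^2=\rho^2/4+K$, our bound is $\tilde O(\sqrt{nKD(K+D)}/\gamma)$, compared with their $\tilde O(KD\sqrt n/\gamma)$.

Their condition on $\alpha$ appears in two forms. Their proof assumes $\alpha\ge\rho+\sqrt\lambda\,S$, which always implies (3). Their displayed statement moves the factor $S$ to the other term and reads $\alpha\ge\rho S+\sqrt\lambda$, with $S\le1$. This form also implies (3) when $S\ge1/2$. It is nevertheless a misprint: Appendix C shows that it makes the statement false for small $S$.

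Appendix B contains the proof of Theorem 2.

## 7 Conclusion and Future Work

Once the optimal items are ordered by proximity to the recommended ones, the regret of LMDH can be bounded position by position, as in an ordinary linear bandit. The argument also supplies the better approximation ratio that Ding et al. (2021) leave as future work. For metrics and large $K$, the ratio $1/2$ is the best possible for greedy selection (Birnbaum and Goldman 2009). We have not determined the optimal dependence of the scaled regret on $K$.

## A Proof of Theorem 1

For $k=1,\dots,|O|$, let $o_k$ be an item of $O\setminus\{o_1,\dots,o_{k-1}\}$ nearest to $a_k$ under $h$, taking $a_k$ itself if it is available.

Let $j<k$. The item $o_k$ was available at step $j$ and was not taken. Hence $o_k\ne a_j$ and $h(a_j,o_j)\le h(a_j,o_k)$. By (1),
$$h(o_k,o_j)\le c\,[h(o_k,a_j)+h(a_j,o_j)]\le2c\,h(o_k,a_j).$$
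Multiply by $\gamma$, sum over $j<k$, and add $\gamma r(o_k)\le r(o_k)$. This gives
$$\gamma\,g(o_k|\{o_1,\dots,o_{k-1}\})\le g(o_k|A^{k-1}).$$
Since $o_k\notin A^{k-1}$, the right side is at most the $k$-th maximum in (2). Summing over $k\le|O|$ proves (2), because any remaining maxima are non-negative. For the greedy list, the right side of (2) equals $F(A|\eta)$. ∎

## B Proof of Theorem 2

Here $F$ and $g$ are taken at $\eta^*$. Let $Q_t=\|\hat\eta_t-\eta^*\|_{\Phi_t}^2$, and consider a round in which $Q_t\le\alpha^2$. By Cauchy–Schwarz, $|(\hat\eta_t-\eta^*)^T\zeta|\le\alpha\|\zeta\|_{\Phi_t^{-1}}$ for all $\zeta$. So every $a\in E_t\setminus A_t^{k-1}$ satisfies
$$g(a|A_t^{k-1})\le\mu_t\big(\Delta(a|A_t^{k-1})\big)\le\mu_t(\zeta_{t,k})\le g(a_k^t|A_t^{k-1})+2\alpha\|\zeta_{t,k}\|_{\Phi_t^{-1}}.$$
Theorem 1, applied with ground set $E_t$ and list $A_t$, now gives
$$\gamma F(A_t^*)\le F(A_t)+2\alpha\sum_{k=1}^K\|\zeta_{t,k}\|_{\Phi_t^{-1}}.$$
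In any other round, $F(A_t^*)-F(A_t)/\gamma\le K$. Therefore
$$R^\gamma(n)\le\frac{2\alpha}\gamma\,\mathbb E\Big[\sum_{t=1}^n\sum_{k=1}^K\|\zeta_{t,k}\|_{\Phi_t^{-1}}\Big]+K\sum_{t=1}^nP(Q_t>\alpha^2).\tag{5}$$
Each term is handled by one lemma.

**Lemma 1.** *We have $\det\Phi_t\le\lambda^De^\Lambda$ for all $t\le n+1$, and*
$$\sum_{t=1}^n\sum_{k=1}^K\|\zeta_{t,k}\|^2_{\Phi_t^{-1}}\le\frac{K\Lambda}{\lambda\log(1+K/\lambda)}.$$

*Proof.* The trace of $\Phi_t$ is at most $D\lambda+nK$, so the first claim is the AM–GM inequality for its eigenvalues.

The matrix $M_t=\Phi_t^{-1/2}(\Phi_{t+1}-\Phi_t)\Phi_t^{-1/2}$ is positive semidefinite, with trace $v_t=\sum_k\|\zeta_{t,k}\|^2_{\Phi_t^{-1}}\le K/\lambda$. Hence
$$\log\frac{\det\Phi_{t+1}}{\det\Phi_t}=\log\det(I+M_t)\ge\log(1+v_t)\ge\frac{\lambda v_t}K\log\Big(1+\frac K\lambda\Big),$$
where the last step is concavity of $\log(1+x)$ on $[0,K/\lambda]$. The left sides telescope to $\log(\det\Phi_{n+1}/\lambda^D)\le\Lambda$. ∎

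**Lemma 2.** *Under (3), $P(Q_t>\alpha^2)\le\delta$ for all $t\le n$.*

*Proof.* We use Hoeffding's lemma (Hoeffding 1963): if $w$ takes values in $[0,1]$, then $\mathbb E\,e^{x(w-\mathbb Ew)}\le e^{x^2/8}$ for all real $x$.

Fix $\eta\in\mathbb R^D$. For one observation $(\zeta,w)$, put $\varepsilon=w-\eta^{*T}\zeta$ and $u=(\eta-\eta^*)^T\zeta$. This observation contributes $2\varepsilon^2-2(\varepsilon-u)^2=4u\varepsilon-2u^2$ to $2\ell_t(\eta^*)-2\ell_t(\eta)$. Given $\zeta$ and everything preceding $w$, Hoeffding's lemma shows that $e^{4u\varepsilon-2u^2}$ has mean at most $1$. Removing the observations from last to first leaves only the regularizer:
$$\mathbb E\exp\big(2\ell_t(\eta^*)-2\ell_t(\eta)\big)\le\exp\big(2\lambda S^2-2\lambda\|\eta\|_2^2\big).$$

The loss is quadratic, with $\ell_t(\eta)=\ell_t(\hat\eta_t)+\|\eta-\hat\eta_t\|_{\Phi_t}^2$. So the exponent on the left equals $2Q_t-2\|\eta-\hat\eta_t\|^2_{\Phi_t}$. Integrate both sides over $\eta$, using Tonelli's theorem and $\int e^{-2\|x\|_M^2}dx=(\pi/2)^{D/2}(\det M)^{-1/2}$. This yields
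$$\mathbb E\big[e^{2Q_t}(\det\Phi_t)^{-1/2}\big]\le e^{2\lambda S^2}\lambda^{-D/2}.$$
By the determinant bound of Lemma 1 and by (3),
$$\mathbb E\,e^{2Q_t}\le e^{2\lambda S^2+\Lambda/2}\le\delta e^{2\alpha^2}.$$
Markov's inequality gives the claim. ∎

By Cauchy–Schwarz over its $nK$ terms and Lemma 1, the double sum in (5) is at most $K\sqrt{n\Lambda/(\lambda\log(1+K/\lambda))}$. By Lemma 2, the last term of (5) is at most $nK\delta$. This proves (4). ∎

## C Counterexamples

The proofs above do not use this appendix. It shows that our reading of the original hypotheses is forced. In each example $\gamma=1/4$ and $\delta=1/n$.

**The features must be bounded.** Take $K=1$, $d=2$, $m=1$, $\theta^*=(1,0)$, $\beta^*=0$, $\lambda=1$ and $\alpha=\rho+1$. In round $t$, offer two items with relevance features $(1,0)$ and $(0,2^t)$. As long as the first has never been played, its index is $\alpha$. The second has index $\alpha2^t/\sqrt{(4^t-1)/3}>\alpha$, so it is always played. The regret is $n$, while the bound is $O(\sqrt n\log n)$.

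**The sign condition on $\beta^*$ cannot be dropped.** Take $K=2$, $d=1$, $m=2$, $\theta^*=0$, $\beta^*=(\frac12,-\frac12)$, $\lambda=1$ and $\alpha=\rho+1$. Always offer three items $a,b,b'$ with $z_a=\frac12$ and $z_b=z_{b'}=0$. Both metrics equal $\frac14$ on distinct items, except that $h_1(b,b')=\frac12$. Then $\{b,b'\}$ has utility $\frac18$, and the other pairs have utility $0$.

While all rewards are zero, $\hat\eta_t=0$, and only $a$ has a positive index in the first position. So $a$ is chosen and the rewards are zero again. The regret is $n/8$, while the bound is $O(\sqrt n\log n)$.

**The condition $\alpha\ge\rho S+\sqrt\lambda$ does not suffice.** Let the integer $N$ tend to infinity, and put $p=N^{-2}$, $\lambda=p^2$ and $n=p^{-4}$. Take $K=1$, $d=2$, $m=1$, $\theta^*=(8p,p)$ and $\beta^*=0$, with two items $z_a=(1,0)$ and $z_b=(0,1)$. Set
$$\alpha=\rho S+\sqrt\lambda=O(p\sqrt{\log N}).$$
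The bound of Ding et al. is then $O(p^{-2}\sqrt{\log N})$.

Offer only $a$ for $N$ rounds, then only $b$ for $p^{-2}$ rounds, and both items afterwards. Draw each item's sequence of rewards in advance. With probability $1-o(1)$, both of the following hold.

- The first $N$ plays of $a$ yield no click. This fails with probability at most $8pN=8/N$.
- For every $j$ with $p^{-2}\le j\le n$, the first $j$ plays of $b$ yield at least $pj/2$ clicks. The Chernoff bound $P(\mathrm{Bin}(j,p)<pj/2)\le e^{-pj/8}$ shows that this fails with probability at most $ne^{-1/(8p)}$.

On this event, $a$ enters the last phase with index $\alpha/\sqrt{N+\lambda}=o(p)$, and the index of $b$ stays at least $p/4$. Thus $a$ is never played again, and each round of that phase has scaled regret $8p-4p=4p$. On every outcome, each round has scaled regret at least $-24p$. Hence $R^{1/4}(n)\ge(4-o(1))p^{-3}$, which exceeds the bound for large $N$.
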